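# Half a Word per Dimension: The Cross-Entropy Limit of Monotonic Pointwise Non-linearities

Claude

*Autonomous unpublished manuscript*

## Abstract

A Softmax over $M$ words that is fed by a $d$-dimensional vector cannot output arbitrary distributions. Applying a learned increasing function to the logits is a cheap remedy that is known to raise the rank of the log-probability matrix. How much cross entropy it can recover has remained unknown. We answer this question for every probability profile, assigned to the words in random order. Up to an absolute constant number of nats, the best that any embedding and any increasing function can do is to reproduce the $\lfloor d/2\rfloor$ largest probabilities and spread the remaining mass uniformly. One fixed function with two linear pieces attains this. The converse rests on a multi-scale consequence of the Upper Bound Theorem for polytopes. It also gives the worst-case error up to $o(1)$ and the exact leading term for Zipf targets. For targets with a small uniform floor, we further show that a monotonic non-linearity is asymptotically worth one component of a mixture of Softmaxes, and that functions with a bounded ratio of slopes, such as Sigsoftmax, do not deliver this gain.

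## 1. Introduction

Neural language models summarize a context by a vector in $\mathbb R^d$ and turn it into a distribution over $M\gg d$ words with a linear map and a Softmax. This **Linear-Softmax** layer produces log-probability matrices of rank at most $d+1$, a limitation that Yang et al. (2018) named the Softmax bottleneck.

Yang et al. proposed a mixture of $K$ Softmaxes (MoS), which multiplies the cost of the layer by $K$. Kanai et al. (2018) proposed Sigsoftmax, which applies a fixed increasing function to each logit. Ganea et al. (2019) learn that function, and call the result the **Linear-Monotonic-Softmax (LMS)** layer. They prove that increasing functions can raise the rank as much as arbitrary pointwise functions can. They also ask how close these layers can get to the true distributions in cross entropy, and study this for LMS by experiment.

The known limits concern either the linear layer or exact representation. Rauh (2013) showed that the worst-case KL divergence from Linear-Softmax is at least $\log\frac M{d+1}$. Basri and Jacobs (2026) study how many of the top probabilities a linear layer can specify. Zucchet et al. (2026) show that it represents all uniform distributions on $k$ words if and only if $d\ge2k$. Lienkaemper (2024) bounds the dimension needed to represent a matrix exactly through increasing functions, and Finlayson et al. (2026) study which word rankings are feasible. None of these results bounds the cross entropy of LMS. Three questions therefore remain: i) what is the smallest loss that a monotonic non-linearity can reach? ii) which non-linearities reach it? iii) how do they compare with mixtures?

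All three answers take the same form. Each layer behaves like a predictor that keeps the $n$ most likely words and flattens the rest, and the layers differ in $n$. Write $m=\lfloor d/2\rfloor$.

| Output layer | Words kept, $n$ | Accuracy in nats |
|---|---|---|
| Linear-Softmax, Sigsoftmax$^*$ | $0$ | $O(\log\log M)$, for fixed $d$ |
| LMS, best increasing function | $m$ | $O(1)$ |
| MoS with $K\ge2$ components$^*$ | from $(K-1)m$ to $\lceil (K-1)(d+2)/2\rceil$ | $O(\log K+\log\log M)$ |
| Mixture of $K$ LMS layers | $Km$ | $O(\log 2K)$ |

$^*$For targets whose probabilities are all at least $1/(M\operatorname{polylog}M)$.

Our contributions are:

- We determine the optimal cross entropy of LMS for every probability profile, uniformly in $d$ and $M$ (Theorems 1 and 2). The lower bound holds even if the increasing function changes with the context.
- We prove that a linear score can bring at most $m$ out of $k$ random words near the top of the vocabulary, with a bound on all the others that does not depend on $M$ (Theorem 3).
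- We extend the law to mixtures, and show that a non-linearity needs very unequal slopes to give the gain (Theorems 4 and 5).

## 2. Language Modeling

Let $\mathcal V=\{1,\dots,M\}$ be the vocabulary. The word embeddings $\mathbf w_x\in\mathbb R^d$ are the rows of a matrix $\mathbf W$. Given a context vector $\mathbf h\in\mathbb R^d$ and an increasing function $f$, the LMS layer outputs
$$Q_{\mathbf h}(x)=\frac{\exp f(\langle \mathbf w_x,\mathbf h\rangle)}{\sum_y\exp f(\langle \mathbf w_y,\mathbf h\rangle)}.$$
Linear-Softmax has $f(z)=z$, and Sigsoftmax has $f(z)=2z-\log(1+e^z)$. A bias added before $f$ amounts to one more dimension. To isolate the output layer, we let every context choose its vector freely. In a mixture it also chooses the weights, and one vector per component.

A **profile** is a probability vector $p_1\ge\dots\ge p_M$. Let $X_1,\dots,X_M$ be a uniformly random ordering of $\mathcal V$, and let the target be $P(X_i)=p_i$. Every exchangeable prior on targets is a mixture of such models. This includes the Dirichlet prior in the synthetic experiments of Ganea et al. The excess cross entropy of a set $\mathcal Q$ of distributions is
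$$\mathcal L_p(\mathcal Q)=\mathbb E\inf_{Q\in\mathcal Q}KL(P\|Q).$$

*Notations:* Logarithms are natural, $U$ is the uniform distribution, and $C$ is an absolute constant that may change from line to line. Unless stated otherwise, $d\ge2$ and $m=\lfloor d/2\rfloor<M$.

## 3. Softmax Bottleneck: Problem and Benchmark

**Main question.** Let $\mathrm{Mon}(\mathbf W)$ be the set of distributions $Q$ for which some $\mathbf h$, called a witness, satisfies
$$\langle \mathbf w_x,\mathbf h\rangle\ge\langle \mathbf w_y,\mathbf h\rangle\ \Longrightarrow\ Q(x)\ge Q(y)\qquad\text{for all }x,y.$$
This set contains the outputs of every LMS layer with embeddings $\mathbf W$. It also covers temperature scaling, logit soft-capping and threshold truncation. We ask: *how small can $\mathcal L_p(\mathrm{Mon}(\mathbf W))$ be?*

**Rank does not answer it.** Although monotonicity costs nothing in rank, it is the entire difficulty here. With an arbitrary pointwise $f$, dimension $d=1$ fits any finite list of positive targets $P_c$. One chooses scalars with all products $w_xh_c$ distinct and sets $f(w_xh_c)=\log P_c(x)$.

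**Quantifying the error.** For $0\le n<M$ let $t_n=\sum_{i>n}p_i$. Let $P^{(n)}$ agree with $P$ on $X_1,\dots,X_n$ and equal $t_n/(M-n)$ elsewhere. Our benchmark is
$$\Delta_n(p)=KL(P\|P^{(n)})=\sum_{i>n}p_i\log\frac{(M-n)\,p_i}{t_n}.$$
In particular, $\Delta_0$ is the loss of the uniform predictor, and $0\le\Delta_n\le\log M$.

## 4. Monotonic Pointwise Functions

**What can be achieved?** A single function, fixed in advance, reaches the benchmark.

**Theorem 1.** *For every $\delta>0$ there are $\mathbf W\in\mathbb R^{M\times d}$ and a continuous increasing bijection $f$ with two linear pieces such that the following holds for every target $P$ with profile $p$ and every $K\ge1$ with $Km<M$.*

*i) Some mixture $Q$ of $K$ outputs of this LMS layer has $KL(P\|Q)\le\Delta_{Km}(p)+\delta$. The case $K=1$ is LMS itself.*

*ii) Some mixture $Q$ of $K$ Linear-Softmax outputs has $KL(P\|Q)\le\Delta_{(K-1)m}(p)+\delta$.*

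*For fixed $\delta$, the ratio of the two slopes is $M^{O(d)}$.*

The proof is in Appendix A. It adapts the classical cyclic polytope (Gale, 1963), which Zucchet et al. use for sparse targets. Thresholding low-rank matrices to obtain sparse ones also appears in Chanpuriya et al. (2020) and Saul (2022). The main new content of this paper is in the converses.

**Can a better function or a better embedding do more?** Our main result says that it essentially cannot.

**Theorem 2.** *For every $\mathbf W\in\mathbb R^{M\times d}$ and every profile $p$, with $s=mp_{m+1}$,*
$$\mathcal L_p(\mathrm{Mon}(\mathbf W))\ \ge\ \Delta_m(p)-C\,s^{1/10}(s+t_m)^{9/10}.$$

The proof is in Appendix C. Since $s+t_m\le1$, the error term is at most $C$, whereas $\Delta_m$ can be of order $\log(M/d)$. The error term tends to zero when $s$ does.

The bound survives if the embeddings are trained on the targets themselves, provided that there are polynomially many contexts.

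**Corollary 2.1.** *Let $P_1,\dots,P_N$ be independent targets with profiles $p^1,\dots,p^N$. With probability at least $1-\delta$, for all $\mathbf W$ simultaneously,*
$$\frac1N\sum_c\inf_{Q\in \mathrm{Mon}(\mathbf W)}KL(P_c\|Q)\ \ge\ \frac1N\sum_c\mathcal L_{p^c}(\mathrm{Mon}(\mathbf W))-C\log M\sqrt{\frac{Md^2\log M+\log(1/\delta)}N}.$$

**Why half a word per dimension?** Counting halfspaces suggests a limit of $d$ words rather than $d/2$. Radon's theorem gives $d/2$, but only says that some set of words cannot be separated exactly. We need to show that typical sets cannot be separated even roughly. Define the rank and the height of a word by
$$r_{\mathbf h}(x)=\#\{y:\langle \mathbf w_y,\mathbf h\rangle\ge\langle \mathbf w_x,\mathbf h\rangle\},\qquad u_{\mathbf h}(x)=\log\frac M{r_{\mathbf h}(x)}.$$
If $\mathbf h$ is a witness for $Q$, then $Q(x)\le1/r_{\mathbf h}(x)$. The height thus bounds the gain over the uniform predictor.

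**Theorem 3.** *Let $d\ge1$, $\mathbf W\in\mathbb R^{M\times d}$, $m=\lfloor d/2\rfloor\le k\le M$ and $a\ge4$. Let $Y_{k,a}$ be the maximum over $\mathbf h$ of the sum of all but the $m$ largest of the numbers*
$$u_{\mathbf h}(X_i)\,\mathbf 1\{u_{\mathbf h}(X_i)\ge a\},\qquad 1\le i\le k.$$
*Then, with $C_0=2^9e^2$ and the first term read as $0$ when $m=0$,*
$$\log\mathbb E\,e^{Y_{k,a}/8}\ \le\ B(k,m,a):=m\log\frac{eC_0k}m+2C_0ke^{-a/4}.$$

The proof is in Appendix B. So $m$ words can reach height $\log(M/m)$, but all the others together have expected total height $O(k)$, however large $M$ is. The argument builds on the sampling method of Clarkson and Shor (1989). The closest single-scale statement that we know is the continuous Upper Bound Theorem of Wagner and Welzl (2001). We have to control all height scales at once, for a common $\mathbf h$.

**Mixtures of monotonic layers.** Theorem 1 i) is tight for every $K$, even if the components have different embeddings.

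**Theorem 4.** *Let $Km<M$ and $\mathbf W_1,\dots,\mathbf W_K\in\mathbb R^{M\times d}$. Let $\mathcal Q$ consist of all mixtures $\sum_j\pi_jQ_j$ with $Q_j\in\mathrm{Mon}(\mathbf W_j)$. Then $\mathcal L_p(\mathcal Q)\ge\Delta_{Km}(p)-C\log2K$.*

The proof is in Appendix D.

**Which non-linearities help?** Say that $f$ has *slope ratio at most $\kappa$* if, for some $c>0$,
$$c(z-z')\le f(z)-f(z')\le\kappa c(z-z')\qquad\text{for all }z\ge z'.$$
Linear-Softmax has $\kappa=1$ and Sigsoftmax has $\kappa=2$. Let $\mathcal Q_{K,\kappa}(\mathbf W)$ consist of all mixtures of $K$ LMS outputs that share $\mathbf W$ and use functions of slope ratio at most $\kappa$. Then $\mathcal Q_{K,1}(\mathbf W)$ contains the MoS of Yang et al.

**Theorem 5.** *Let $M\ge8$, let $p_M\ge\varepsilon/M$ with $\varepsilon>0$, and put $\Lambda=\log(\kappa\varepsilon^{-1}\log M)$. For every $\mathbf W\in\mathbb R^{M\times d}$ and every $n$ with $\lceil(K-1)(d+2)/2\rceil\le n<M$,*
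$$\mathcal L_p(\mathcal Q_{K,\kappa}(\mathbf W))\ \ge\ \Delta_n(p)-C\big(\log2K+Kd\,\Lambda\,p_{n+1}\big).$$

The proof is in Appendix E. For $K\ge2$ we have $Kd\,p_{n+1}\le4$, so the error is $O(\log K+\Lambda)$ uniformly in $d$. In effect, one component's worth of parameters must be spent on covering the unlikely words. A monotonic non-linearity covers them for free. Hence MoS with $K+1$ components keeps the same number of words as a mixture of $K$ LMS layers, up to a factor $1+O(1/d)$.

Some floor on $p$ is necessary, since Linear-Softmax can fit every target supported on $m$ words arbitrarily well. Label smoothing provides such a floor, and so does Zipf's law with exponent $1$.

## 5. Consequences for Standard Targets

The corollaries of Theorem 2 are proved in Appendix F.

**Worst case.**

**Corollary 2.2.** *Let $\omega>0$ solve $\omega e^\omega=\frac{M-m}{em}$. Then*
$$\omega-C\omega^{-1/10}\ \le\ \inf_{\mathbf W,f}\ \sup_P\ \inf_{\mathbf h}KL(P\|Q_{\mathbf h})\ \le\ \omega .$$

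As $M/d\to\infty$, the best worst-case ratio of model perplexity to true perplexity is therefore
$$(1+o(1))\,\frac M{e\,m\log(M/m)}.$$
For Linear-Softmax this ratio is at least $M/(d+1)$, by Rauh's bound. At the Penn Treebank sizes $M=10^4$ and $d=400$, the best LMS layer loses at most $2.14$ nats on any target. Every Linear-Softmax layer loses at least $3.21$ nats on some target.

**Zipf targets.**

**Corollary 2.3.** *Let $p_i\propto i^{-\beta}$ with $\beta>1$, and let $M\ge2m$. The optimal excess cross entropy of LMS is $t_m\big(\log(M/m)+O_\beta(1)\big)$. If $d\to\infty$ and $M/d\to\infty$, this equals*
$$(1+o(1))\,\frac{(d/2)^{1-\beta}}{(\beta-1)\zeta(\beta)}\,\log\frac Md.$$

**Dirichlet targets.**

**Corollary 2.4.** *Let $P\sim\mathrm{Dir}(\alpha,\dots,\alpha)$. For every $\mathbf W$, the expected gain of $\mathrm{Mon}(\mathbf W)$ over the uniform predictor is $O_\alpha((d/M)^{1/20})$.*

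So on dense targets no monotonic layer helps once $M/d$ is large.

**Fixed against steep non-linearities.** Let $P$ be the equal mixture of $U$ and the uniform distribution on $m$ random words. Then $\Delta_m=0$, so LMS fits $P$ arbitrarily well. On the other hand, $\Delta_0\ge\frac12\log(M/m)-\log2$ and $p_1\le1/m$. By Theorem 5 with $K=1$ and $n=0$, a function of slope ratio $\kappa$ loses at least
$$\tfrac12\log(M/m)-C\log(\kappa\log M).$$
Linear-Softmax and Sigsoftmax thus gain only $O(\log\log M)$ nats over the uniform predictor. Recovering a constant fraction of $\log(M/d)$ requires $\kappa\log M\ge(M/d)^{\Omega(1)}$.

## 6. Conclusion

On randomly ordered targets, a monotonic non-linearity lets a $d$-dimensional output layer predict $\lfloor d/2\rfloor$ arbitrary words above a flat background, and essentially no more. Two linear pieces suffice. What matters is the ratio of their slopes, and not the number of pieces or the rank that they produce.

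These results have limits. The constants in the lower bounds are large, so those bounds are informative only for large $M/d$. The construction needs high numerical precision. A bias added after $f$ is not covered, and for MoS a gap of $O(K)$ words remains. Finally, natural language has structure that random orderings lack, and embeddings can exploit it.

## A. Proof of Theorem 1

Put $\theta_x=2\pi x/M$ and $\mathbf w_x=(\cos j\theta_x,\sin j\theta_x)_{j=1}^m$, with a zero coordinate appended if $d$ is odd. Since $m<M$, the logit vectors are exactly the trigonometric polynomials of degree at most $m$ whose average over $\mathcal V$ is zero. We write $\overline\varphi$ for that average.

For a set $S$ of $m$ words and $b\in\mathbb R^S$, define
$$q_S(x)=\prod_{y\in S}\big(1-\cos(\theta_x-\theta_y)\big),\qquad I_{S,b}(x)=\sum_{y\in S}b_y\frac{q_{S\setminus y}(x)}{q_{S\setminus y}(y)}.$$
Both have degree at most $m$. On $S$ we have $q_S=0$ and $I_{S,b}=b$. Off $S$ we have $q_S>0$.

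**i)** Call a distribution $\nu$ *$S$-peaked* if it is constant off $S$ and at least that constant on $S$. We construct $f$ so that every such $\nu$ satisfies $Q_{\mathbf h}\ge e^{-\delta}\nu$ pointwise for some $\mathbf h$.

Let $1-\eta=e^{-\delta/2}$ and $\nu'=(1-\eta)\nu+\eta U$. Then $\nu'$ is proportional to $e^{b_y}$ on $S$ and to $1$ off $S$, with $0\le b_y\le\log(M/\eta)$. The vector
$$\ell=T+I_{S,b}-\frac{T+\overline{I_{S,b}}}{\overline{q_S}}\,q_S$$
has average zero, so it is a logit vector. It equals $T+b$ on $S$. The pairs $(S,b)$ range over a compact set, so one large $T$ makes $\ell\le T$ off $S$ for all of them.

Let $f(z)=z$ for $z\ge T$, and $f(z)=T+\sigma(z-T)$ for $z<T$. Choose $\sigma>0$ so small that $\sigma|\ell-T|\le\delta/2$ for all these $\ell$. Then $f(\ell)-T$ equals $b$ on $S$ and lies in $[-\delta/2,0]$ off $S$. Hence $Q_{\mathbf h}\ge e^{-\delta/2}\nu'\ge e^{-\delta}\nu$. All nonzero values of $q_S$ and $q_{S\setminus y}$ lie between $M^{-O(d)}$ and $2^m$, so for fixed $\delta$ we can take $1/\sigma=M^{O(d)}$.

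Now let $n=Km$ and $\lambda=t_n/(M-n)\le p_n$. Split the $n$ most likely words into sets $S_1,\dots,S_K$ of size $m$. Then
$$P^{(n)}=\sum_{j=1}^K\big(\lambda/K+(P-\lambda)\mathbf 1_{S_j}\big),$$
and each summand is a nonnegative multiple of an $S_j$-peaked distribution. So some mixture $Q$ satisfies $Q\ge e^{-\delta}P^{(n)}$, which proves i).

**ii)** As $\tau\to\infty$, the Softmax of $I_{S,b}-\tau q_S$ tends to the distribution proportional to $e^b$ on $S$. Subtracting the average does not change a Softmax. So every distribution supported on $S$ is a limit of Linear-Softmax outputs. With $n=(K-1)m$, write $P^{(n)}=\lambda M\,U+\sum_{j<K}(P-\lambda)\mathbf 1_{S_j}$, and use $\mathbf h=0$ for the first term. ∎

## B. Proof of Theorem 3

Write $\Phi(N,\nu)=\sum_{i\le\nu}\binom Ni$. We use the Upper Bound Theorem in the following form (McMullen, 1970; Seidel, 1995): a simple polytope of dimension $n\ge1$ with at most $N$ facets has at most $2\Phi(N,\lfloor n/2\rfloor)$ vertices.

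The first lemma is the Clarkson–Shor bound, with the dependence on the dimension made explicit.

**Lemma 6.** *Let $D\ge2$ and $\mathbf v_1,\dots,\mathbf v_N\in\mathbb R^D$. As $\mathbf z$ ranges over the vectors orthogonal to no $\mathbf v_i$, at most $2^{2D+s}\Phi(N,\lfloor\frac{D-1}2\rfloor)$ sets of size at most $s$ arise as $\{i:\langle\mathbf v_i,\mathbf z\rangle>0\}$.*

*Proof.* The claim is trivial if $N<D$. Otherwise perturb the vectors so that any $D$ of them are independent. A small perturbation loses no set.

Each set corresponds to a cell of the arrangement of the hyperplanes $\mathbf v_i^\perp$. The closure of that cell is a pointed cone, so it has an extreme ray. On this ray exactly $D-1$ of the linear forms vanish and at most $s$ are positive. Call a ray with these two properties *shallow*. Each shallow ray borders at most $2^{D-1}$ cells.

Form a random set $R$ by keeping each index with probability $1/2$. A shallow ray *survives* if $R$ contains all its vanishing forms and none of its positive ones. This has probability at least $2^{-(D-1)-s}$.

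If $|R|\le D-1$, at most two rays survive. If $|R|\ge D$, the survivors are edges of the pointed cone $\{\mathbf z:\langle\mathbf v_i,\mathbf z\rangle\le0,\ i\in R\}$. By general position, this cone is either $\{0\}$ or a cone over a simple $(D-1)$-polytope with at most $N$ facets. In every case at most $2\Phi(N,\lfloor\frac{D-1}2\rfloor)$ rays survive.

Taking expectations, there are at most $2^{D+s}\Phi(N,\lfloor\frac{D-1}2\rfloor)$ shallow rays. Multiplying by $2^{D-1}$ gives the claim. ∎

**Lemma 7.** *Let $I_1,\dots,I_J\subseteq\{1,\dots,M\}$ be disjoint nonempty sets of sizes $k_j$, with $k_1>m$ and $s=\sum_jk_j$. Let $a_1,\dots,a_J\ge1$ satisfy $a_{j+1}\le a_j/2$. Put $T=\sum_jk_ja_j-ma_1$. Then*
$$\Pr\big[\exists\mathbf h:\ u_{\mathbf h}(X_i)\ge a_j\text{ for all }j\text{ and all }i\in I_j\big]\le C_0^s\,e^{-T/2}.$$

*Proof.* Call the event $\mathcal E$. We bound its probability when the $s$ words involved are independent and uniform. They are then distinct with probability at least $s!/s^s\ge e^{-s}$, so returning to the original model costs a factor $e^s$.

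*Symmetrization.* For each $j$, form a pool consisting of the words $X_i$ with $i\in I_j$ and $\lfloor k_je^{a_j}\rfloor$ new independent uniform words. Its size $n_j$ satisfies $k_je^{a_j}\le n_j\le2k_je^{a_j}$.

Consider tuples $(T_1,\dots,T_J)$, where $T_j$ is a set of $k_j$ positions in pool $j$. Call a tuple *separable* if there is one $\mathbf h$ such that, for every $j$, all members of $T_j$ score strictly higher than the other members of pool $j$.

On $\mathcal E$, fix an $\mathbf h$ as in the event, depending only on the $X_i$. At most $Me^{-a_j}$ words score at least as high as the lowest $X_i$ with $i\in I_j$. The new words of every pool $j$ avoid the corresponding set with probability at least
$$\prod_j(1-e^{-a_j})^{k_je^{a_j}}\ge4^{-s}.$$
In that case $(I_1,\dots,I_J)$ is separable.

The members of each pool are exchangeable, so all tuples are separable with the same probability. There are $\prod_j\binom{n_j}{k_j}\ge e^{\sum_jk_ja_j}$ tuples. If $\mathcal S$ is a deterministic bound on the number of separable tuples, we obtain
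$$\Pr[\mathcal E]\le4^s\,\mathcal S\,e^{-\sum_jk_ja_j}.\tag{1}$$

*Counting.* Fix the pools and identify their members with their embeddings. Separability is defined by strict inequalities. We may therefore perturb the members to be distinct, and choose for each separable tuple an $\mathbf h$ with no ties.

For each $j\ge2$, specify the lowest-scoring member $\mathbf y_j$ of $T_j$. There are at most $\prod_{j\ge2}n_j$ choices. Given these, consider the following vectors of $\mathbb R^{d+1}$:

- $(\mathbf y,-1)$ for $\mathbf y$ in pool $1$;
- $(\mathbf y-\mathbf y_j,0)$ for $\mathbf y\ne\mathbf y_j$ in pool $j\ge2$.

Let $\theta$ be a threshold strictly separating the scores of $T_1$ from the rest of pool $1$. The vector $(\mathbf h,\theta)$ is orthogonal to none of these vectors and has positive product with at most $s$ of them. The signs of the products determine the tuple. By Lemma 6, with $N=\sum_jn_j\le2se^{a_1}$, we may take
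$$\mathcal S=2^{2(d+1)+s}\,\Phi(N,m)\prod_{j\ge2}n_j.$$

We bound the three factors in turn. Since $d+1\le2m+2\le2s$, the first is at most $2^{5s}$. The second is at most $(eN/m)^m\le(2e)^se^{ma_1}$, and this last bound also holds for $m=0$. The third is at most $2^se^{\sum_{j\ge2}a_j}$. So (1) gives
$$\Pr[\mathcal E]\le(2^9e)^s\exp\Big(-T+\sum_{j\ge2}a_j\Big).$$
Finally, $\sum_{j\ge2}a_j\le a_1$, and $T\ge a_1+\sum_{j\ge2}a_j$ because $k_1>m$. Hence $\sum_{j\ge2}a_j\le T/2$. ∎

We return to the theorem. Given $\mathbf h$, let $E\subseteq\{1,\dots,k\}$ index $m$ largest heights. For $i\notin E$, round $u_{\mathbf h}(X_i)$ down to a value $b_i\in\{0,a,2a,4a,\dots\}$. Call $(E,b)$ the pattern of $\mathbf h$, and put $T(b)=\sum_ib_i$. For a maximizing $\mathbf h$ we have $Y_{k,a}\le2T(b)$.

Fix a pattern with $b\ne0$. Group the indices with $b_i>0$ by value, and add $E$ to the highest group. By Lemma 7, some $\mathbf h$ has this pattern with probability at most $C_0^{m+|\operatorname{supp}b|}e^{-T(b)/2}$. The same bound is trivial for $b=0$. Therefore
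$$\mathbb E\,e^{Y_{k,a}/8}\le\sum_{E,b}C_0^{m+|\operatorname{supp}b|}e^{-T(b)/4}=\binom kmC_0^m\Big(1+C_0\sum_{l\ge0}e^{-2^la/4}\Big)^{k-m}.$$
For $a\ge4$ the inner sum is at most $2e^{-a/4}$. Together with $\binom km\le(ek/m)^m$, this proves the theorem. ∎

## C. Proof of Theorem 2

Write $Q_{(1)}\ge\dots\ge Q_{(M)}$ for the sorted values of $Q$. Put $\gamma_k=p_k-p_{k+1}\ge0$, with $p_{M+1}=0$. Then
$$\sum_{k>n}\gamma_k=p_{n+1},\qquad\sum_{k>n}k\gamma_k=t_n+np_{n+1}\le1.\tag{2}$$

**Lemma 8.** *Suppose that for every $k>n$,*
$$\sum_{i\le k}\log Q(X_i)\le\sum_{i\le n}\log Q_{(i)}+(k-n)\log\lambda+Z_k.\tag{3}$$

*i) If $\lambda=\frac1{M-n}\sum_{i>n}Q_{(i)}$, then $KL(P\|Q)\ge\Delta_n-\sum_{k>n}\gamma_kZ_k$.*

*ii) If $\lambda=1/M$, then $KL(P\|Q)\ge\Delta_n-1-\sum_{k>n}\gamma_kZ_k$.*

*Proof.* For $k\le n$ we have $\sum_{i\le k}\log Q(X_i)\le\sum_{i\le k}\log Q_{(i)}$. Multiply these inequalities and (3) by $\gamma_k$ and sum over $k$. With $t=t_n$, this gives
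$$\sum_ip_i\log Q(X_i)\le\sum_{i\le n}p_i\log Q_{(i)}+t\log\lambda+\sum_{k>n}\gamma_kZ_k.$$

In case i), $(Q_{(1)},\dots,Q_{(n)},(M-n)\lambda)$ is a probability vector. By Gibbs' inequality, the first two terms on the right are at most $\sum_{i\le n}p_i\log p_i+t\log\frac t{M-n}$. This proves i).

In case ii), $\log z\le z-1$ gives $\sum_{i\le n}p_i\log(Q_{(i)}/p_i)\le t$. Also $-t\log M\le t\log\frac t{M-n}+t\log\frac1t$. Since $t+t\log\frac1t\le1$, ii) follows. ∎

We verify (3) with $n=m$ and $\lambda$ as in case i), for a random variable $Z_k$ that does not depend on $Q$.

Fix $k>m$, and let $Q\in\mathrm{Mon}(\mathbf W)$ have witness $\mathbf h$. If $\lambda=0$, the left side of (3) is $-\infty$, so assume $\lambda>0$. Put $g=Q/\lambda$. List $X_1,\dots,X_k$ as $x_1,\dots,x_k$ in order of non-increasing score. The first $m$ contribute at most $\sum_{i\le m}\log Q_{(i)}$. It remains to bound $\sum_{i>m}\log g(x_i)$.

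Let $A=e^a=e^4(k/m)^{2/5}$. We split each term using
$$\log g\le\big(\min(g,A)-1\big)+\log^+(g/A).$$

*Large values.* Let $i>m$ and $r=r_{\mathbf h}(x_i)\ge i$. At least $r$ words have probability at least $Q(x_i)$, so $(r-m)Q(x_i)\le(M-m)\lambda$. Thus
$$g(x_i)\le\frac M{r-m}\le e^{u_{\mathbf h}(x_i)}\frac i{i-m}.$$
Since $\prod_{i=m+1}^k\frac i{i-m}=\binom km$, it follows that
$$\sum_{i>m}\log^+\frac{g(x_i)}A\le Y_{k,a}+\log\binom km.$$

*Small values.* Let $\Gamma_k$ be the maximum of $\big|\#\{i\le k:X_i\in H\}-k|H|/M\big|$ over all sets $H=\{x:\langle\mathbf w_x,\mathbf h'\rangle\ge\theta\}$. These sets have VC dimension at most $d+1\le4m$, so $\mathbb E\Gamma_k\le C\sqrt{mk}$. For independent samples this is Theorem 8.3.23 of Vershynin (2018). Sampling without replacement cannot increase the expectation of a convex function of a vector-valued sum (Hoeffding, 1963; Gross and Nesme, 2010).

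Every level set $\{g>\tau\}$ is such a set $H$. Integrating over $0\le\tau\le A$,
$$\sum_{i\le k}\min(g(X_i),A)\le\frac kM\sum_x\min(g(x),A)+A\Gamma_k\le\frac kM(M-m+mA)+A\Gamma_k.$$
Hence $\sum_{i>m}\big(\min(g(x_i),A)-1\big)\le m+mA+A\Gamma_k$.

*Conclusion.* Inequality (3) holds for all $Q\in\mathrm{Mon}(\mathbf W)$ with
$$Z_k=Y_{k,a}+\log\tbinom km+m+mA+A\Gamma_k.$$
By Theorem 3 and Jensen's inequality, $\mathbb EY_{k,a}\le8B(k,m,a)$. With our choice of $A$, every term of $Z_k$ has expectation at most $Cm^{1/10}k^{9/10}$. Hölder's inequality and (2) give
$$\sum_{k>m}\gamma_k\,\mathbb EZ_k\le C\,(mp_{m+1})^{1/10}(t_m+mp_{m+1})^{9/10}.$$
Lemma 8 i) finishes the proof. ∎

## D. Proof of Theorem 4

Put $a=4\log(eK)$. For $\mu\le k$, the inequality $\mu\log\frac{ek}{K\mu}\le\frac kK$ shows that
$$\sum_{j=1}^KB(k,m_j,a)\le Ck\log2K\qquad\text{whenever }\sum_jm_j\le k.\tag{4}$$

Let $Q=\sum_j\pi_jQ_j$, and let $u_j$ be the height function of a witness for $Q_j$. Since $Q_j\le e^{u_j}/M$,
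$$\log Q(x)\le-\log M+a+\sum_ju_j(x)\mathbf 1\{u_j(x)\ge a\}.\tag{5}$$

Let $k>n=Km$. For each $j$, set aside the $m$ words among $X_1,\dots,X_k$ with the largest $u_j$. Then set aside further words until there are exactly $n$. These contribute at most $\sum_{i\le n}\log Q_{(i)}$. Apply (5) to the other $k-n$ words.

This gives (3) with $\lambda=1/M$ and $Z_k=ka+\sum_jY^{(j)}_{k,a}$, where $Y^{(j)}_{k,a}$ is the variable of Theorem 3 for $\mathbf W_j$. By Theorem 3 and (4), $\mathbb EZ_k\le Ck\log2K$. Lemma 8 ii) and (2) finish the proof. ∎

## E. Proof of Theorem 5

Every word must receive some probability from some component. We show that, on a basis of words, this fixes about $d$ of the $Kd$ parameters up to a small finite list of possibilities.

**Step 1: covering the vocabulary.** For each ordering $X$, choose $Q=\sum_j\pi_jQ_j$ in the model with $KL(P\|Q)$ arbitrarily close to the infimum. Since $U$ is in the model, we may assume that the cross entropy of $Q$ is at most $\log M$. After rescaling the vectors $\mathbf h_j$, every function $f_j$ has slopes in $[1,\kappa]$.

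Let $F$ be the space of functions $x\mapsto\langle\mathbf w_x,\mathbf h\rangle+c$, and let $D=\dim F\le d+1$. Put
$$\psi_j(x)=\max_y\langle\mathbf w_y,\mathbf h_j\rangle-\langle\mathbf w_x,\mathbf h_j\rangle,\qquad v=\min_j\psi_j.$$
Then $\psi_j\in F$, $\psi_j\ge0$ and $Q_j\le e^{-\psi_j}$. So $-\log Q\ge v$. Since $P\ge\varepsilon/M$,
$$\frac1M\sum_xv(x)\le\frac{\log M}\varepsilon.\tag{6}$$

**Step 2: a random basis of words.** We use the theorem of Lewis (1978) for subspaces of $L_1$. It gives weights $\mu_x>0$ and vectors $\xi_x\in\mathbb R^D$ such that
$$F=\{x\mapsto\mu_x\langle\xi_x,\theta\rangle:\theta\in\mathbb R^D\},\qquad\frac1M\sum_x\mu_x=1,\qquad|\xi_x|^2=D,\qquad\frac1M\sum_x\mu_x\xi_x\xi_x^\top=\mathbf I.$$
The weights are positive because $F$ contains the constants.

For $z\in\mathcal V^D$, let $\Xi_z$ be the matrix with rows $\xi_{z_1},\dots,\xi_{z_D}$. Independently of $X$, draw $z$ with probability
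$$\frac{(\det\Xi_z)^2}{D!}\prod_{l=1}^D\frac{\mu_{z_l}}M.$$
This is volume sampling (Deshpande et al., 2006). By the Cauchy–Binet formula these numbers sum to one, and each $z_l$ equals $x$ with probability $\mu_x|\xi_x|^2/(MD)=\mu_x/M$.

Put $\rho=\varepsilon^{-1}\log^2M$. Each of the two events
$$(\det\Xi_z)^2\ge\frac{D!}{\log M},\qquad\sum_l\frac{v(z_l)}{\mu_{z_l}}\le D\rho\tag{7}$$
fails with probability at most $1/\log M$. For the first, this is immediate from the sampling formula. For the second, it follows from (6) and Markov's inequality. On failure we use $KL\ge0\ge\Delta_n-\log M$, which costs at most $2$ in expectation. Assume (7) from now on.

**Step 3: a small net.** Let $L=2\sqrt{\log M}$ and $\mathcal B=\{\theta:|\langle\xi_x,\theta\rangle|\le L\text{ for all }x\}$. Under the Gaussian law $N(0,\mathbf I/D)$, each $\langle\xi_x,\theta\rangle$ is standard normal, so $\mathcal B$ has probability at least $1-2/M\ge1/2$. Bounding the Gaussian density gives $\operatorname{vol}\mathcal B\ge\frac12(2\pi/D)^{D/2}$.

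The symmetric convex body $\mathcal B'=\Xi_z\mathcal B$ lies in $[-L,L]^D$. By (7) and $D!\ge(D/e)^D$, its volume is at least $1/(2\sqrt{\log M})$.

Let $\eta=1/(\kappa L\log M)$. In the $\ell_1$-ball of radius $D\rho$, take a maximal set of points whose differences lie outside $\eta\mathcal B'$. The translates of $\frac\eta2\mathcal B'$ centered at these points are disjoint. They lie in the $\ell_1$-ball of radius $D(\rho+1)$, whose volume is at most $(2e(\rho+1))^D$. So the number of points is
$$\mathcal N\le2\sqrt{\log M}\,\big(4e(\rho+1)/\eta\big)^D\le e^{Cd\Lambda}.$$

Identify $\varphi\in F$ with the vector $(\varphi(z_l)/\mu_{z_l})_l$, which is $\Xi_z\theta$. Call a word *good* if $\mu_x\le\log M$, and let $G$ be the set of good words. At most $M/\log M\le M/2$ words are not good.

We have built a set of $\mathcal N$ functions, depending only on $z$, with the following property. Every $b\in F$ with $\sum_l|b(z_l)|/\mu_{z_l}\le D\rho$ has a net function $b'$ such that $|b-b'|\le\eta L\log M=1/\kappa$ on $G$.

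**Step 4: reducing the dimensions.** Partition $\{1,\dots,D\}$ into sets $A_1,\dots,A_K$ so that $\psi_j(z_l)=v(z_l)$ for $l\in A_j$. Let $b_j\in F$ equal $\psi_j$ at the words $z_l$ with $l\in A_j$, and vanish at the other $z_l$. By (7), $b_j$ has a net function $b_j'$.

The function $\psi_j'=\psi_j-b_j+b_j'$ is within $1/\kappa$ of $\psi_j$ on $G$. It lies in $F_{A_j,b_j'}$, where
$$F_{A,b'}=\operatorname{span}(b')+\{\varphi\in F:\varphi(z_l)=0\text{ for all }l\in A\}.$$
This space is spanned by $D+1-|A|$ functions, which we regard as an embedding of $G$ in that dimension. Put $m_A=\lfloor(D+1-|A|)/2\rfloor$. Since $\sum_j|A_j|=D$,
$$\sum_jm_{A_j}\le\Big\lfloor\frac{K(D+1)-D}2\Big\rfloor\le\Big\lceil\frac{(K-1)(d+2)}2\Big\rceil\le n.$$

Let $u_j$ be the height function on the vocabulary $G$ for the score $-\psi_j'$. If $x,y\in G$ and $\psi_j'(y)\le\psi_j'(x)$, then $\psi_j(y)\le\psi_j(x)+2/\kappa$, so $Q_j(y)\ge e^{-2}Q_j(x)$. Hence $Q_j\le e^{2+u_j}/|G|\le e^{3+u_j}/M$ on $G$. Thus (5) holds for good words, with $3$ added to its right side.

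**Step 5: conclusion.** Let $k>n$ and $a=4\log(eK)$. Take any $A$ with $m_A\le n$ and any net function $b'$. Let $Y^{A,b'}$ be the variable of Theorem 3 for the embedding $F_{A,b'}$ of $G$ and the good words among $X_1,\dots,X_k$. Set it to zero if there are at most $m_A$ such words.

Given $z$ and the positions of the good words, these words are uniformly random distinct elements of $G$. Since $B$ increases with $k$, Theorem 3 gives $\mathbb E\exp(Y^{A,b'}/8)\le e^{B(k,m_A,a)}$. Therefore
$$Y^*=\max_{A,b'}\big(Y^{A,b'}-8B(k,m_A,a)\big)^+$$
satisfies $\mathbb EY^*\le8\log(1+2^D\mathcal N)\le Cd\Lambda$.

Now set words aside as in Appendix D, taking $m_{A_j}$ good words for component $j$ (or all good words, if there are fewer). For words that are not good, use $\log Q\le0$. By (4), inequality (3) holds with $\lambda=1/M$ and
$$Z_k=k(a+3)+Ck\log2K+KY^*+\#\{i\le k:X_i\notin G\}\log M.$$
The last term has expectation at most $k$. So $\mathbb EZ_k\le C(k\log2K+Kd\Lambda)$, and Lemma 8 ii) with (2) proves the theorem. ∎

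## F. Proofs of the Corollaries

**Corollary 2.1.** The set $\mathrm{Mon}(\mathbf W)$ is determined by the sign vectors $(\operatorname{sign}\langle\mathbf w_x-\mathbf w_y,\mathbf h\rangle)_{x,y}$ that occur as $\mathbf h$ varies. These are determined by the signs of the minors of the matrix with rows $\mathbf w_x-\mathbf w_y$, because a chirotope determines its covectors (Björner et al., 1999, Chapter 3).

There are at most $n_*=2^d(M^2+1)^d$ minors. Each is a polynomial of degree at most $d$ in the $Md$ entries of $\mathbf W$. Such a family has at most $(Cd\,n_*/(Md))^{Md}\le e^{CMd^2\log M}$ sign patterns (Warren, 1968; Pollack and Roy, 1993).

For each of the resulting sets $\mathrm{Mon}(\mathbf W)$, the $N$ infima are independent and lie in $[0,\log M]$. Hoeffding's inequality and a union bound give the claim. ∎

**Corollary 2.2.** Let $R=(M-m)/m$, so that $\log R=\omega+1+\log\omega$. If $t_m=0$, then $\Delta_m=0$. Otherwise put $y=t_m/(1-t_m)$. Since $p_{m+1}\le(1-t_m)/m$,
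$$\Delta_m\le\frac y{1+y}\log\frac Ry=\frac y{1+y}\Big(\omega+1+\log\frac\omega y\Big)\le\frac y{1+y}\Big(\omega+\frac\omega y\Big)=\omega.$$
Theorem 1 now gives the upper bound.

For the lower bound we may assume $\omega\ge1$. Let $p$ be uniform on $k=\lceil m(1+\omega)\rceil\le M$ words. Then $y=(k-m)/m\in[\omega,\omega+1]$, and
$$\Delta_m=\frac y{1+y}\log\frac Ry\ge\frac\omega{1+\omega}\log\frac R{\omega+1}\ge\omega-\frac1\omega.$$
Here $s=m/k\le1/\omega$. Apply Theorem 2, and bound the supremum over $P$ below by the average over orderings. ∎

**Corollary 2.3.** For $M\ge2m$, the normalized tail probabilities $p_i/t_m$ with $i>m$ are within constant factors, depending on $\beta$, of $m^{-1}(i/m)^{-\beta}$. Their entropy is therefore $\log m+O_\beta(1)$, and $s=O_\beta(t_m)$. So $\Delta_m=t_m(\log(M/m)+O_\beta(1))$, and the error term of Theorem 2 is $O_\beta(t_m)$. Theorems 1 and 2 give the first claim. The second follows from $t_m\sim m^{1-\beta}/((\beta-1)\zeta(\beta))$. ∎

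**Corollary 2.4.** Condition on the profile, and put $\chi=M\sum_ip_i^2$. Then $\mathbb E\chi\le1+1/\alpha$. Using $t_m\le1-m/M$, then $\log z\le\sqrt z$, and then Hölder's inequality,
$$\Delta_0-\Delta_m\le\sum_{i\le m}p_i\log(Mp_i)\le\sqrt M\sum_{i\le m}p_i^{3/2}\le(m/M)^{1/4}\chi^{3/4}.$$
Also $s\le\sum_{i\le m}p_i\le(m\chi/M)^{1/2}$. Apply Theorem 2 and take expectations. ∎
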